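\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ik}{k^{I}}
\newcommand{\Fk}{k^{F}}
\newcommand{\Ig}{g^{I}}
\newcommand{\Fg}{g^{F}}
\newcommand{\bw}{\gamma_{\mathrm{R}}}
\newcommand{\params}{(\Ik,\Ig,r,\ell;\lambda\Ik,\Fg,r,\ell)}

\begin{document}

\title{A Counting Proof of the Bandwidth Bound for Optimal-Distance Locally Repairable Convertible Codes in the Global Merge Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Code conversion changes the parameters of erasure-coded data, and its \emph{read bandwidth cost} is the amount of data downloaded in the process. Chopra, Singhvi, and Rashmi bounded this cost from below for stable conversions between systematic optimal-distance locally repairable codes with disjoint local groups. Their bound concerns the \emph{global merge regime}, where several codewords become one and the locality parameters stay fixed. It is proved through a series of entropy inequalities. A later derivation by Ge et al.\ uses ranks and applies to linear codes.

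We prove the same bound by counting. We write down a list of symbols from which the message can be decoded, and compare its length with that of the message. The proof uses neither entropy nor rank, and it assumes neither linearity nor stability. Applied to several local groups at once, the same count gives a bound that we show is attained in this regime for any numbers of initial and final global parities, provided that the field is large enough and the node size satisfies a divisibility condition.
\end{abstract}

\section{Introduction}

A distributed storage system protects its data by spreading the codewords of an \emph{erasure code} over many nodes. \emph{Locally repairable codes} (LRCs)~\cite{GHSY} allow a failed node to be rebuilt from a few others. In the $(k,g,r,\ell)$-LRCs considered here, the $k$ information nodes are divided into disjoint sets of size $r$, each set is protected by $\ell$ local parities, and the whole message is protected by $g$ global parities. Such a code is \emph{optimal-distance} if it corrects any $g+\ell$ erasures.

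The redundancy that a system needs changes as its disks age~\cite{KRG}. \emph{Convertible codes}, introduced by Maturana and Rashmi~\cite{MR22}, allow stored data to pass from an initial code to a final code at less than the cost of encoding it again. In the \emph{global merge regime}~\cite{MR23}, $\lambda\ge2$ codewords of a $(\Ik,\Ig,r,\ell)$-LRC are turned into one codeword of a $(\lambda\Ik,\Fg,r,\ell)$-LRC.

Suppose that both codes are optimal-distance and that each node holds $\alpha$ symbols, and put $h=\min\{\Fg,r\}$. The main theorem of Chopra, Singhvi, and Rashmi~\cite[Theorem~1]{CSR} concerns \emph{stable} conversions, which keep as many nodes as possible. It says that such a conversion, linear or not, downloads at least
\[
\lambda\alpha\left(\min\{h,\Ig\}+\frac{\Ik(r+\ell)}{r(h+\ell)}\max\{h-\Ig,0\}\right)
\]
symbols, and that the constructions of~\cite{MR23} meet this bound when $\Fg\le r$. Ge, Gruica, Cai, Tang, and Kruglik~\cite{GGCTK} later recovered the bound for linear codes from a general rank inequality.

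Both proofs measure the information in the \emph{new nodes} when part of the data is known. This quantity, a conditional entropy or a difference of ranks, must be evaluated from the structure of the code and then compared with the downloads. We avoid it by decoding the \emph{message}, whose size is known in advance. A short list of symbols suffices to run the conversion and obtain the final codeword with at most $\Fg+\ell$ erasures, so the list is at least as long as the message (Lemma~\ref{lem:count}). One use of this count for each initial codeword proves all four cases of the bound (Theorem~\ref{thm:main}), without linearity or stability.

The count also applies to the range $\Fg>r$, left open in~\cite{CSR}. Together with a short construction, it gives the minimum read bandwidth cost of optimal-distance global merges for all $\Ig$ and $\Fg$, over sufficiently large fields and under a divisibility condition on $\alpha$ (Theorem~\ref{thm:exact}).

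\textbf{Outline of the paper:}
Section~\ref{sec:background} fixes the model and discusses earlier work. Section~\ref{sec:count} proves the counting inequality, and Section~\ref{sec:main} deduces the theorem of~\cite{CSR}. Section~\ref{sec:exact} contains the extension to arbitrary $\Fg$, which that deduction does not need. Section~\ref{sec:conclusion} closes with open problems.

\section{Background and Notation}\label{sec:background}

We use the model of~\cite{CSR}. Write $[a]=\{1,\dots,a\}$ and $x^+=\max\{x,0\}$. A \emph{symbol} is an element of $\Fq$, and every node stores $\alpha$ symbols. A code is an injective map $(\Fq^\alpha)^k\to(\Fq^\alpha)^n$, not necessarily linear. Distances are counted in nodes. Thus, in a code of minimum distance $d$, the message is still determined after any $d-1$ nodes are erased.

\subsection{Locally Repairable Codes}

\begin{definition}[$(k,g,r,\ell)$-LRC~\cite{MR23,CSR}]
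Let $r\mid k$ and $\ell\ge1$. A \emph{$(k,g,r,\ell)$-LRC} is a code with the following nodes.
\begin{enumerate}[(i)]
\item There are $k$ \emph{information nodes}, which store the message. They are partitioned into sets of size $r$.
\item Each of these sets has $\ell$ \emph{local parities}, which are functions of that set alone. The set and its local parities form a \emph{local group}. The restriction of the code to a local group has distance at least $\ell+1$.
\item There are $g$ \emph{global parities}, which are functions of the message.
\end{enumerate}
\end{definition}

A change to one information node can affect only that node, the $\ell$ local parities of its group, and the $g$ global parities. The minimum distance is therefore at most $g+\ell+1$. The code is \emph{optimal-distance} if equality holds.

\subsection{Convertible Codes}

We need only merge conversions~\cite{MR22}. Let $\Fk=\lambda\Ik$ with $\lambda\ge2$. The $\Fk$ blocks of a message in $(\Fq^\alpha)^{\Fk}$ are divided into $\lambda$ equal parts, and each part is stored as a codeword of an initial code $\cC^I$. From each initial node $v$, a \emph{coordinator} downloads $\beta_v\le\alpha$ symbols, which may be any function of the content of $v$. From the downloads it computes the \emph{new} nodes. These, together with some of the initial nodes, must form the encoding of the message under a final code $\cC^F$. The initial nodes that are kept are \emph{unchanged}, and the others are \emph{retired}. The conversion is \emph{stable} if the number of unchanged nodes is as large as possible.

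For a set $S$ of initial nodes, put $\beta(S)=\sum_{v\in S}\beta_v$. The \emph{read bandwidth cost} $\bw$ is the sum of $\beta_v$ over all initial nodes.

\subsection{Locally Repairable Convertible Codes}

\begin{definition}[Optimal-distance LRCC in the global merge regime~\cite{CSR}]
An \emph{optimal-distance $\params$-LRCC} is a merge conversion in which $\cC^I$ is an optimal-distance $(\Ik,\Ig,r,\ell)$-LRC and $\cC^F$ is an optimal-distance $(\lambda\Ik,\Fg,r,\ell)$-LRC. As in~\cite[Remark~1]{CSR}, the initial information nodes are kept as the final information nodes.
\end{definition}

Each initial codeword has $\mu=\Ik/r$ local groups, which together contain $N=\mu(r+\ell)$ nodes. For suitable $\alpha$ and $q$, Maturana and Rashmi~\cite{MR23} constructed stable optimal-distance $\params$-LRCCs with
\begin{equation}\label{eq:MR}
\bw=\lambda\alpha\left(\min\{\Fg,\Ig\}+\frac{N}{\Fg+\ell}\,(\Fg-\Ig)^+\right);
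\end{equation}
see also~\cite[Section~II-C]{CSR}.

\subsection{Related Work}

Bandwidth bounds for merging MDS codes were obtained by Maturana and Rashmi~\cite{MRbw} from cuts in an information flow graph, a method used for node repair by Dimakis et al.~\cite{DGWWR}. The proof for LRCs in~\cite{CSR} builds on the entropy method of~\cite{SCR}. It establishes a conditional independence property of LRCs (Proposition~2 there), bounds a conditional mutual information (Lemma~1), and imports an averaging inequality for entropies (Lemma~2). These give a constraint on the downloads (Lemma~4), from which two bounds are derived and then combined. Our Lemma~\ref{lem:count} and the single estimate~\eqref{eq:key} replace these steps. Our Lemma~\ref{lem:retired} is a condensed form of Proposition~3 and part of Lemma~3 of~\cite{CSR}, and we prove it in full.

The closest later work is that of Ge et al.~\cite{GGCTKconf,GGCTK}. For linear codes, they use conditional entropies to bound the download from any set of nodes by a difference of ranks~\cite[Theorem~1]{GGCTK}. They recover the linear case of the bound of~\cite{CSR} by applying this to the retired nodes of one codeword together with some of its unchanged nodes~\cite[Corollary~8]{GGCTK}. We use sets of the same form, and for linear codes Lemma~\ref{lem:count} can also be deduced from their inequality. These sets and the comparison with an average are thus taken from earlier work. What we add is a direct count, valid for arbitrary codes, in place of the entropy and rank calculations.

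The count is in the style of Singleton's bound~\cite{Singleton}. Related arguments were used for nonlinear LRCs by Cadambe and Mazumdar~\cite{CM}, and for merges of nonlinear codes by Ge, Cai, and Tang~\cite{GCT}. The generic choice of parities in Section~\ref{sec:exact} is a standard device from network coding~\cite{KM} and maximally recoverable codes~\cite{GHJY}. For the global \emph{split} regime with $\Ig,\Fg\le r$, Shi and Fang~\cite{SF} determined the optimal cost of stable optimal-distance LRCCs. We are not aware of an earlier determination for the global merge regime with general $\Fg>r$.

\section{A Counting Inequality for LRC Conversion}\label{sec:count}

Throughout this section, fix an optimal-distance $\params$-LRCC, which need not be linear or stable. We first check that global parities are not reused.

\begin{lemma}\label{lem:retired}
The final global parities are new. The initial global parities are retired, after renaming the parities within each initial codeword if $\Ik=r$.
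\end{lemma}

\begin{IEEEproof}
In an optimal-distance LRC, a change to one information node must affect all $g+\ell+1$ nodes that it can affect. So a local parity depends on exactly the $r$ information nodes of its group, and a global parity on exactly those of its codeword. Since $\Fk>\Ik$, no initial node is a final global parity. An unchanged parity is therefore a final local parity, and if $\Ik>r$ it cannot be an initial global parity. If $\Ik=r$, the unchanged parities of an initial codeword lie in one final local group, so there are at most $\ell$ of them. The initial code is then MDS, so we may name any $\ell$ of its parities as the local ones, and we include the unchanged parities among them.
\end{IEEEproof}

The next lemma is the main step. Section~\ref{sec:main} uses only the case $s=1$.

\begin{lemma}\label{lem:count}
Let $P$ be the set of global parities of an initial codeword, and let $T$ be the union of $s$ of its local groups. If $E\subseteq T$ and $|E|\le\Fg+\ell$, then
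\[
\beta(E\cup P)\;\ge\;(|E|-s\ell)\,\alpha .
\]
\end{lemma}

\begin{IEEEproof}
Given a message, list
\begin{enumerate}[(a)]
\item the contents of the $\Fk-sr$ information nodes outside $T$;
\item the contents of the $s(r+\ell)-|E|$ nodes of $T\setminus E$;
\item the symbols downloaded from $E\cup P$.
\end{enumerate}
Items (a) and (b) determine every initial node outside $E\cup P$. With (c), they determine all the downloads, and hence all the new nodes. Since $P$ is retired, we now know the final codeword except for at most $|E|\le\Fg+\ell$ nodes, and this determines the message. There are $q^{\Fk\alpha}$ messages, so the list has at least $\Fk\alpha$ symbols:
\[
(\Fk+s\ell-|E|)\,\alpha+\beta(E\cup P)\;\ge\;\Fk\alpha .
\]
This is the claimed inequality.
\end{IEEEproof}

\section{Bandwidth Cost in the Global Merge Regime}\label{sec:main}

We now obtain~\cite[Theorem~1]{CSR} by applying Lemma~\ref{lem:count} where the coordinator downloads least. By the \emph{cheapest} nodes or local groups we mean those with the smallest values of $\beta$, with ties broken arbitrarily.

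\begin{theorem}\label{thm:main}
Let $h=\min\{\Fg,r\}$. Every optimal-distance $\params$-LRCC, whether or not it is linear or stable, satisfies
\begin{equation}\label{eq:main}
\bw\;\ge\;\lambda\alpha\left(\min\{h,\Ig\}+\frac{N}{h+\ell}\,(h-\Ig)^+\right).
\end{equation}
Written out by cases, this is
\[
\bw\;\ge\;
\begin{cases}
\lambda r\alpha & \text{if } \min\{\Ig,\Fg\}>r,\\[2pt]
\lambda\Fg\alpha & \text{if } \Fg\le\min\{\Ig,r\},\\[2pt]
\lambda\Ig\alpha+\lambda\mu(\Fg-\Ig)\dfrac{r+\ell}{\Fg+\ell}\,\alpha & \text{if } \Ig<\Fg\le r,\\[6pt]
\lambda\Ig\alpha+\lambda\mu(r-\Ig)\alpha & \text{if } \Ig\le r<\Fg.
\end{cases}
\]
If $\Fg\le r$, a stable optimal-distance LRCC attains the bound for suitable $\alpha$ and $q$.
\end{theorem}

\begin{IEEEproof}
Fix an initial codeword. Let $P$ be the set of its global parities and $U$ the set of its other $N$ nodes. Let $T$ be its cheapest local group, and let $E$ consist of the $h+\ell$ cheapest nodes of $T$. Passing from $U$ to $T$ to $E$ does not raise the average download per node, so $\beta(U)\ge c\,\beta(E)$, where $c=N/|E|\ge1$.

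Lemma~\ref{lem:count} gives $\beta(E\cup P)\ge h\alpha$. As $\beta(P)\le\Ig\alpha$, it follows that $\beta(E)\ge(h-\Ig)^+\alpha$. Hence
\begin{equation}\label{eq:key}
\beta(U\cup P)\;\ge\;\beta(E\cup P)+(c-1)\,\beta(E)\;\ge\;h\alpha+(c-1)(h-\Ig)^+\alpha .
\end{equation}
Since $h-(h-\Ig)^+=\min\{h,\Ig\}$, adding~\eqref{eq:key} over the $\lambda$ initial codewords gives~\eqref{eq:main}.

If $\Fg\le r$, then $h=\Fg$ and the bound equals the cost~\eqref{eq:MR}. This is also how tightness is obtained in~\cite{CSR}. Section~\ref{sec:exact} proves it without appeal to~\cite{MR23}; see Remark~\ref{rem:tight}.
\end{IEEEproof}

\begin{remark}
The proof also covers downloads measured by entropy. Suppose that the message is uniform, and that $\beta_v\le\alpha$ is only assumed to bound the $q$-ary entropy of the download from $v$. The message is a function of the list in Lemma~\ref{lem:count}, so the last display of that proof holds by subadditivity. Nothing else changes.
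\end{remark}

\section{Optimal Bandwidth Cost for Arbitrary Numbers of Global Parities}\label{sec:exact}

When $\Fg>r$, the final code corrects more erasures than one local group can hold, and it may pay to spread $E$ over several groups. For $s\in[\mu]$, put
\[
e_s=\min\{s(r+\ell),\,\Fg+\ell\},\qquad h_s=e_s-s\ell ,
\]
so that $h_1=h$ and $e_1=h+\ell$. Define
\[
p=\max_{s\in[\mu]}\min\{h_s,\Ig\},\qquad
\theta=\max_{s\in[\mu]}\frac{(h_s-\Ig)^+}{e_s}.
\]
Then $p$ is an integer with $0\le p\le\Ig$, and $0\le\theta<1$. The conversion constructed below reads $p$ global parities of each initial codeword and a fraction $\theta$ of every node in a local group. We choose the parities by the following standard lemma.

\begin{lemma}\label{lem:generic}
Let $\cW$ be a family of subspaces of a finite-dimensional $\Fq$-space $V$, and let $q>2^g g\alpha|\cW|$. There are linear maps $\phi_1,\dots,\phi_g\colon V\to\Fq^\alpha$ such that $(\phi_j)_{j\in J}$ is injective on $W$ whenever $W\in\cW$, $J\subseteq[g]$, and $\dim W\le|J|\alpha$.
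\end{lemma}

\begin{IEEEproof}
Regard the matrix entries of the maps as variables. For each such pair $(W,J)$, apply the first $\dim W$ coordinates of $(\phi_j)_{j\in J}$ to a basis of $W$ and take the determinant. This is a polynomial of degree at most $g\alpha$. It is nonzero, because those coordinates can be chosen dual to the basis. The product of all these determinants is a nonzero polynomial of degree less than $q$, so it is nonzero at some point over $\Fq$.
\end{IEEEproof}

We call such maps \emph{generic for} $\cW$. The families used below have sizes bounded independently of $q$.

\begin{theorem}\label{thm:exact}
Every optimal-distance $\params$-LRCC, whether or not it is linear or stable, satisfies
\[
\bw\;\ge\;\lambda\,(p+N\theta)\,\alpha .
\]
If $\theta\alpha$ is an integer and $q$ is sufficiently large in terms of $\alpha$ and the code parameters, a stable linear optimal-distance LRCC attains this bound.
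\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.}
In the proof of Theorem~\ref{thm:main}, let $T$ be the union of the $s$ cheapest local groups, and let $E$ consist of the $e_s$ cheapest nodes of $T$. Lemma~\ref{lem:count} gives $\beta(E\cup P)\ge h_s\alpha$. So~\eqref{eq:key} holds with $h_s$ in place of $h$ and with $c=N/e_s$, and
\[
\bw\;\ge\;\lambda\alpha\left(\min\{h_s,\Ig\}+\frac{N}{e_s}(h_s-\Ig)^+\right).
\]
If $\theta=0$, take an $s$ that attains $p$. If $\theta>0$, take an $s$ that attains $\theta$; then $h_s>\Ig$, so $\min\{h_s,\Ig\}=\Ig=p$.

\emph{Local groups.}
Encode every local group by a systematic Reed--Solomon code of length $(r+\ell)\alpha$ and dimension $r\alpha$, placing $\alpha$ coordinates on each node. This code is MDS, so its words supported on $m$ given coordinates form a space of dimension $(m-\ell\alpha)^+$. In particular, a nonzero word occupies at least $\ell+1$ nodes.

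Let $\cL$ be the product of $\mu$ copies of this code. The local groups of an initial codeword store a word of $\cL$. We keep all of them, so the local groups of the final codeword store a word of $\cL^\lambda$. For a set $E$ of nodes of $\cL$ or of $\cL^\lambda$, let $\cL(E)$ or $\cL^\lambda(E)$ be the space of words that vanish outside $E$. If $E_\tau$ is the part of $E$ in the $\tau$-th local group, this space has dimension
\begin{equation}\label{eq:dimL}
\sum_\tau(|E_\tau|-\ell)^+\alpha\;\le\;(|E|-\ell)^+\alpha .
\end{equation}
Let $\cZ(E)\subseteq\cL(E)$ consist of the words that also vanish on the first $\theta\alpha$ coordinates of every node. For $|E|\le\Fg+\ell$ we have
\begin{equation}\label{eq:dimZ}
\dim\cZ(E)\;=\;\sum_\tau\bigl((1-\theta)|E_\tau|-\ell\bigr)^+\alpha\;\le\;p\alpha .
\end{equation}
Indeed, suppose that exactly $s\ge1$ terms of the sum are positive. The corresponding groups contain at most $e_s$ nodes of $E$, so the sum is at most
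\[
\bigl((1-\theta)e_s-s\ell\bigr)\alpha=(h_s-\theta e_s)\alpha\le\min\{h_s,\Ig\}\,\alpha\le p\alpha .
\]

\emph{Global parities and conversion.}
As initial global parities, take maps $\phi_1,\dots,\phi_{\Ig}$ on $\cL$ that are generic for all the spaces $\cL(E)$ and $\cZ(E)$. From each initial codeword, the coordinator downloads the first $p$ global parities and the first $\theta\alpha$ coordinates of every node in a local group. This defines a linear map
\[
D\colon\cL^\lambda\to\Fq^{\lambda(p+N\theta)\alpha},
\]
and the cost is as claimed. If $|E|\le\Fg+\ell$, then $D$ is injective on $\cL^\lambda(E)$. To see this, let $x\in\cL^\lambda(E)$ satisfy $D(x)=0$. Each of the $\lambda$ components of $x$ lies in a space $\cZ(E')$ with $|E'|\le\Fg+\ell$ and is sent to zero by $\phi_1,\dots,\phi_p$. By~\eqref{eq:dimZ} and genericity, it is zero.

As final global parities, take $\psi_1\circ D,\dots,\psi_{\Fg}\circ D$, where $\psi_1,\dots,\psi_{\Fg}$ are generic for all the spaces $D(\cL^\lambda(E))$. The coordinator can compute these from its downloads.

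\emph{Distance and stability.}
Consider either code, with $g\in\{\Ig,\Fg\}$ global parities, and erase at most $g+\ell$ nodes. Let $E$ be the set of erased nodes in local groups, and let $J$ index the surviving global parities. Then $|E|\le g+\ell$ and $|J|\ge(|E|-\ell)^+$. By~\eqref{eq:dimL} and genericity, the surviving global parities are jointly injective on $\cL(E)$ in the case of the initial code. In the case of the final code they are jointly injective on $\cL^\lambda(E)$, for the same reason and because $D$ is injective there. So a codeword that vanishes on all surviving nodes is zero, and both codes are optimal-distance. The only new nodes are the final global parities, so the conversion is stable by Lemma~\ref{lem:retired}.
\end{IEEEproof}

\begin{remark}\label{rem:tight}
If $\Fg\le r+\ell$, then $h_s\le\Fg-\ell\le h_1$ and $e_s\ge e_1$ for all $s\ge2$. Both $p$ and $\theta$ are then attained at $s=1$, and the bounds of the two theorems coincide. Thus, under the conditions on $\alpha$ and $q$ in Theorem~\ref{thm:exact}, the bound~\eqref{eq:main} is tight for all $\Fg\le r+\ell$, and in particular for $\Fg\le r$.

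It is not tight in general. For the parameters $(9,3,3,1;18,5,3,1)$ we have $N=12$, $(e_s)=(4,6,6)$, and $(h_s)=(3,4,3)$, so $p=3$ and $\theta=1/6$. When $6\mid\alpha$ and $q$ is large, the minimum cost is $10\alpha$, whereas~\eqref{eq:main} gives $6\alpha$ and~\eqref{eq:MR} gives $14\alpha$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The bound of Chopra, Singhvi, and Rashmi for optimal-distance LRCCs in the global merge regime follows from one count, applied to the cheapest nodes of the cheapest local group. The count needs neither linearity nor stability. Its version for several groups gives the minimum read bandwidth cost whenever $\theta\alpha$ is an integer and the field is large enough. Under these conditions, giving up stability saves no bandwidth.

\paragraph*{Open Problems and Future Work}
The codes of Theorem~\ref{thm:exact} are not explicit, and the field size that our argument requires is exponential in the code length. It would be useful to reach the same cost for $\Fg>r$ with explicit codes over small fields. We have also not determined the minimum cost when $\theta\alpha$ is not an integer. The results of~\cite{GGCTKconf,GGCTK} on MDS codes suggest that rounding can raise it.

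\end{document}
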